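# Non-Parametric Field Estimation with Noisy, Binary Sensors Whose Locations Are Mostly Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reconstruction of $M$ snapshots of an $s$-Hölder field on $[0,1]^d$ from $n$ static, randomly deployed sensors is studied when the locations of only $N$ sensors are known. The deployment density is bounded above and below. Each sensor reports one bit per snapshot, obtained by comparing a sample in unknown, bounded, zero-mean noise with a fresh uniform threshold. For $N=o(n)$, necessary and sufficient conditions are derived for attaining the integrated mean squared error (MSE) rate $n^{-2s/(2s+d)}$ of a fully located, infinite-precision network. If nothing beyond smoothness is assumed of the snapshots, the conditions are $N=\Omega(n^{d/(2s+d)})$ and $M=\Omega(n^{2s/(2s+d)}\log n)$. If $d\ge2$, $s>1$, and the snapshots jointly separate points with a sufficiently small fixed lower Lipschitz constant, they relax to $N=\Omega(n^{d/(2s+d)})$, $NM=\Omega(n)$, and $M=\Omega(n^{2/(2s+d)})$. In both cases the minimax MSE is determined up to constants for all $N$ and for all $M$ above a power of $n$ that lies below the threshold. The lower bounds also hold for unquantized samples in Gaussian noise.

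## I. Introduction

In [1], Wang and Ishwar considered the reconstruction of a deterministic field from $n$ randomly deployed sensors, each of which reports one dithered bit of a noisy sample. They found that for smooth fields neither the quantization nor ignorance of the noise distribution affects the minimax rate. Their fusion center, however, knows the exact location of every sensor. For cheap sensors scattered in bulk, the locations may be much harder to obtain than the bits, and location uncertainty is listed in [1] as a direction for future work.

The present paper determines when almost all of the locations can be dispensed with. The network observes $M$ snapshots, and only $N$ sensors, called *anchors*, have known locations. No nominal position, ordering, or range measurement is available for the others. The snapshots are unknown $s$-Hölder functions on $[0,1]^d$.

(i) For arbitrary snapshots and $N=o(n)$, the rate $n^{-2s/(2s+d)}$ of a fully located network is attainable if and only if $N=\Omega(n^{d/(2s+d)})$ and $M=\Omega(n^{2s/(2s+d)}\log n)$ (Corollary IV.1).

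(ii) Let $d\ge2$ and $s>1$, and suppose that the time series at any two points differ by at least a small fixed multiple of their distance. For $N=o(n)$, the same rate is attainable if and only if $N=\Omega(n^{d/(2s+d)})$, $NM=\Omega(n)$, and $M=\Omega(n^{2/(2s+d)})$ (Corollary IV.2). Within these limits, anchors and snapshots can be exchanged in inverse proportion.

(iii) In both cases we find the order of the minimax MSE for every $N$, over a range of $M$ that extends polynomially far below the threshold. The lower bounds remain valid for real-valued samples in known Gaussian noise.

Notably, the full rate in (ii) does not come from locating the sensors accurately. At $M=\Theta(n^{2/(2s+d)})$, the position of a sensor stays uncertain by order $n^{-1/(2s+d)}$ even if all snapshots are revealed. The snapshots are nevertheless recovered with the much smaller root-MSE $n^{-s/(2s+d)}$.

For known locations, the analysis of [1] was sharpened in [2], and multiple snapshots were treated in [3]. Work on unknown locations has concentrated on bandlimited fields, with perturbed positions [4], ordered samples along a line [5], or an asymmetric deployment on a grid [6]. The idea of locating sensors from their own measurements appears in [7], [8]. Those works do not give minimax rates for reconstructing the field, and to our knowledge the conditions in (i) and (ii) are new.

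Several of our tools come from statistics. The least squares step for arbitrary snapshots follows graphon estimation [9]. The logarithmic threshold in (i) is akin to the role of channel capacity in learning Gaussian mixtures [10]. Smoothing one binary response against a score formed from the others is standard in item response theory [11], where the latent position is scalar and the responses are monotone. Products of repeated measurements [12] and deconvolution kernels [13] are classical in errors-in-variables regression. The resolution $(M\log n)^{-1/2}$ was found for one-dimensional binomial mixtures in [14], where the dependence of the observations on the latent variable is known. Here that dependence is unknown, multidimensional, and different in every snapshot.

Section II states the model. Section III presents the estimators and the bounds, and Section IV derives the minimax rates from them. Section V contains the proofs, and Section VI concludes.

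## II. Problem Formulation

**Field Model:** Let $\mathcal D=[0,1]^d$, let $s>0$, and let $\ell$ be the largest integer smaller than $s$. Let $\mathcal H$ be the set of $f:\mathcal D\to[-a,a]$ whose partial derivatives of orders $1,\dots,\ell$ are bounded by $L$ and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. The unknown is a sequence of snapshots $F=(f_1,\dots,f_M)\in\mathcal F:=\mathcal H^M$.

For $v\in\mathbb R^M$ put $\|v\|^2=M^{-1}\sum_tv_t^2$. The ordinary Euclidean norm is written $|\cdot|$. For $\kappa>0$, the class $\mathcal F_\kappa$ of *separated* sequences consists of those $F\in\mathcal F$ with
$$\|F(x)-F(x')\|\ge\kappa|x-x'|\qquad\text{for all }x,x'\in\mathcal D.\tag{1}$$

**Random Sensor Deployment:** The locations $X_1,\dots,X_n$, $n\ge2$, are iid with an unknown density $p_X$ satisfying $0<\nu\le p_X\le1/\nu$. They do not change between snapshots.

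**Additive Noise and Binary Quantization:** In snapshot $t$, sensor $i$ produces
$$B_{it}=\operatorname{sgn}\big(f_t(X_i)+Z_{it}-T_{it}\big).$$
The $Z_{it}$ have mean zero, satisfy $|Z_{it}|\le b$, and otherwise have arbitrary unknown distributions. Units are chosen so that $a+b=1$, with $a,b>0$. The thresholds $T_{it}$ are uniform on $[-1,1]$ and are not observed. All locations, noises, and thresholds are independent. Hence, given the locations, the bits are independent and
$$\mathbb E[B_{it}\mid X_1,\dots,X_n]=f_t(X_i).\tag{2}$$

**Location Knowledge:** The fusion center receives the vectors $B_i=(B_{i1},\dots,B_{iM})$ for all $i\le n$. It knows $X_i$ only for the anchors $i\le N$, where $1\le N\le n$. It also knows the constants $d,s,a,L,\nu,\kappa$.

**Minimax Integrated MSE:** For $\mathcal F_{\rm sub}\subseteq\mathcal F$, let
$$D^*(\mathcal F_{\rm sub})=\inf_{\hat F}\ \sup\ \mathbb E\int_{\mathcal D}\|\hat F(x)-F(x)\|^2dx .$$
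The supremum is over $F\in\mathcal F_{\rm sub}$, $p_X$, and the noise distributions. We write
$$\gamma(u)=u^{-2s/(2s+d)},$$
so that $\gamma(n)$ is the classical minimax rate for $n$ located, real-valued samples [15].

The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of $n,N,M$ and of the unknowns, and $\asymp$ denotes both inequalities. The letters $c,C$ denote positive constants of this kind.

## III. Main Results

### A. Proposed estimators

**The anchor smoother.** Fix $h_0\in[N^{-1/d},1]$. Call a dyadic cube $I$, of volume $|I|$, *good* if it contains at most $2N|I|/\nu$ anchors and
$$\sum_{i\le N:\,X_i\in I}P(X_i)^2\ge\frac{\nu N}{2}\int_IP^2$$
for every polynomial $P$ of degree at most $\ell$. Starting from $\mathcal D$, subdivide a cube whenever all of its children are good and have side at least $h_0$. Given values $Y_i$ at the anchors, fit a polynomial of degree at most $\ell$ by least squares on each terminal cube. The result has the form $\sum_{i\le N}w_i(x)Y_i$. If $\mathcal D$ itself is not good, put $w_i=0$.

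**Arbitrary snapshots.** Partition $\mathcal D$ into $\lceil n^{1/(2s+d)}\rceil^d$ equal cubes, and let $\mathcal P$ be the space of piecewise polynomials of degree at most $\ell$ on this partition. Let $\mathcal G\subset\mathcal D$ be a grid of mesh $n^{-1/\min(s,1)}$. Among all $n\times M$ matrices $(P_t(z_i))$ with $P_t\in\mathcal P$ and $z_i\in\mathcal G$, let $\hat\Theta$ be closest to $(B_{it})$ in Frobenius norm. Ties are broken uniformly at random. With $\hat\Theta_i$ denoting row $i$ and $h_0=N^{-1/d}$, set
$$\hat F(x)=\sum_{i\le N}w_i(x)\hat\Theta_i.\tag{3}$$
Thus the unlocated sensors serve to denoise the anchors.

**Separated snapshots.** Put $Q=nM^{-s-d/2}$ and
$$k=\min\Big\{n^{\frac1{2s+d}},\ N^{\frac1d},\ (NM)^{\frac1{2s+d}},\ M,\ \sqrt{M\log(e+Q)}\Big\},\tag{4}$$
$$h=A/k,\qquad\rho=\max(h,M^{-1/2}),\qquad\delta=1/\lceil N^{1/(2d+2)}\rceil .$$
The constants $A,A_1,A_2$ and a fixed finite list of templates $\pi_1,\dots,\pi_m\in\mathcal H$ are chosen in Section V-B. The estimate at a point $x_0$ is formed in four steps.

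*1) Sort the snapshots.* Using the first half of the anchors, let $V(x)\in[-1,1]^M$ be the average of the $B_i$ in the grid cell of side $\delta$ containing $x$, or zero if that cell is empty. The *type* $j(t)$ of snapshot $t$ is the index of the template nearest to $V_t$ in $\mathbf L^2(\mathcal D)$. Divide each type as evenly as possible among $\ell+3$ groups $J_0,\dots,J_{\ell+2}$. With $\mathbf e_j$ the standard basis of $\mathbb R^m$, define the *signatures*
$$S_g(\mathbf b)=\frac1M\sum_{t\in J_g}b_t\,\mathbf e_{j(t)}\quad(\mathbf b\in\mathbb R^M),\qquad\Phi_g(x)=S_g(F(x)).$$

*2) Predict the signatures at $x_0$.* Apply the anchor smoother to the values $S_g(B_i)$ of the second half of the anchors, with $h_0\asymp\max\{N^{-1/d},(NM)^{-1/(2s+d)}\}$. Call its value at $x_0$ $y_g$.

*3) Form candidate weights.* Let $v=V(x_0)$. For $\xi\in\mathbb R^m$ with $|\xi|\le1$, put
$$\Psi_\xi(\mathbf b)=e^{\mathrm i\xi\cdot(S_{\ell+2}(v)-y_{\ell+2})/h}\prod_{t\in J_{\ell+2}}\Big(1+\mathrm i\,\xi_{j(t)}\frac{b_t-v_t}{Mh}\Big).$$
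Fix a Schwartz function $\varphi\ge0$ on $\mathbb R^m$ with $\varphi(0)>0$ and spectrum in the unit ball. For a real polynomial $P$ on $\mathbb R^m$ of degree at most $\ell$, with coefficient norm $|P|$, write $P(u)\varphi(u)=\int\chi_P(\xi)e^{\mathrm i\xi\cdot u}d\xi$. The function $\chi_P$ is smooth and supported in the unit ball. Define
$$W_P(\mathbf b)=h^{-d}\,\mathbf 1\{|S_{\ell+1}(\mathbf b)-y_{\ell+1}|\le A_1\rho\}\int\chi_P(\xi)\Psi_\xi(\mathbf b)\,d\xi.\tag{5}$$
This weight is real and linear in $P$. The indicator selects sensors within about $\rho$ of $x_0$, and the integral sharpens the selection to width $h$.

*4) Cancel the bias.* Let $U_0=1$ and $U_j(\mathbf b)=\bigotimes_{g=1}^j(S_g(\mathbf b)-y_g)$ for $1\le j\le\ell$. Let $\hat{\mathbb E}$ denote the average over the unlocated sensors. Choose $\hat P$ to minimize
$$\sum_{j=0}^{\ell}\big|\hat{\mathbb E}[W_P(B)U_j(B)]-\mathbf 1_{\{j=0\}}\big|^2\quad\text{subject to }|P|\le A_2.\tag{6}$$
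For $t\in J_0$, let $\hat f_t(x_0)$ be $\hat{\mathbb E}[W_{\hat P}(B)B_t]$, clipped to $[-a,a]$. The other snapshots are estimated by permuting the roles of the groups cyclically. Problem (6) is a convex program of fixed dimension.

### B. Integrated MSE upper bounds

Define
$$\Delta_1(M)=\min\Big\{\gamma(N),\ \gamma(n)+N^{-2s/d}+\frac{\log n}{M}\Big\},$$
$$\Delta_2(M)=\min\Big\{\gamma(N),\ \gamma(n)+N^{-2s/d}+\gamma(NM)+\big[M\min\{M,\log(e+nM^{-s-d/2})\}\big]^{-s}\Big\}.$$

**Theorem III.1 (Integrated MSE Upper Bounds).** *For all $n$, $N$, and $M$:*

*(i) If $d\ge1$ and $s>0$, then $D^*(\mathcal F)\lesssim\Delta_1(M)$.*

*(ii) If $d\ge1$, $s>1$, and $\kappa>0$, then $D^*(\mathcal F_\kappa)\lesssim\Delta_2(M)$.*

The entry $\gamma(N)$ is what the anchors achieve alone. The term $N^{-2s/d}$ comes from the gaps between anchors. The term $\gamma(NM)$ is the cost of fixing one coordinate system from $NM$ anchor bits. The last term in each bound is due to the residual uncertainty in the positions.

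### C. Integrated MSE lower bounds

**Theorem III.2 (Integrated MSE Lower Bounds).** *For all $n$ and $N$:*

*(i) Let $d\ge1$, $s>0$, and fix $\beta>s/(s+d)$. For all $M$,*
$$D^*(\mathcal F)\gtrsim\Delta_1\big(\max\{M,n^\beta\}\big).$$

*(ii) Let $d\ge2$ and $s>1$. There is $\kappa_0=\kappa_0(d,s,a,L)>0$ such that for $\kappa\le\kappa_0$ and all $M\ge2d$,*
$$D^*(\mathcal F_\kappa)\gtrsim\gamma(NM)+\Delta_2\big(\max\{M,n^{2/(4s+d-2)}\}\big).$$

*Both bounds hold even if $p_X$ is known to be uniform and the noise distributions are known. They also hold if the bits are replaced by the real values $f_t(X_i)+Z_{it}$ with iid standard Gaussian $Z_{it}$.*

## IV. Minimax Integrated MSE Decay Rates

In the statements with Landau notation, $N$ and $M$ are functions of $n$, and $n\to\infty$.

### A. Arbitrary snapshots

**Corollary IV.1 (Decay rate of integrated MSE for $\mathcal F$).** *Let $d\ge1$ and $s>0$. If $M\ge n^\beta$ for a fixed $\beta>s/(s+d)$, then $D^*(\mathcal F)\asymp\Delta_1(M)$. For any $M$ and any $N=o(n)$, we have $D^*(\mathcal F)=O(\gamma(n))$ if and only if*
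$$N=\Omega\big(n^{\frac d{2s+d}}\big)\qquad\text{and}\qquad M=\Omega\big(n^{\frac{2s}{2s+d}}\log n\big).$$

*Proof.* The first claim and sufficiency follow directly from the two theorems. For necessity, take $s/(s+d)<\beta<2s/(2s+d)$. Since $\gamma(N)/\gamma(n)\to\infty$, Theorem III.2(i) forces both $N^{-2s/d}$ and $\log n/\max\{M,n^\beta\}$ to be $O(\gamma(n))$. These are the stated conditions. ∎

### B. Separated snapshots

**Corollary IV.2 (Decay rate of integrated MSE for $\mathcal F_\kappa$).** *Let $d\ge2$, $s>1$, $0<\kappa\le\kappa_0$, and $M\ge2d$. If $M\ge n^{2/(4s+d-2)}$, then $D^*(\mathcal F_\kappa)\asymp\Delta_2(M)$. For any $M\ge 2d$ and any $N=o(n)$, we have $D^*(\mathcal F_\kappa)=O(\gamma(n))$ if and only if*
$$N=\Omega\big(n^{\frac d{2s+d}}\big),\qquad NM=\Omega(n),\qquad M=\Omega\big(n^{\frac2{2s+d}}\big).$$

*Proof.* The first claim follows from the two theorems. For the second, let $\bar M=\max\{M,n^{2/(4s+d-2)}\}$ and $\bar Q=n\bar M^{-s-d/2}$. The last term of $\Delta_2(\bar M)$ has order
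$$\gamma(n)\,\frac{\bar Q^{2s/(2s+d)}}{\log^s(e+\bar Q)}.$$
This is $O(\gamma(n))$ exactly when $\bar Q=O(1)$. Since $4s+d-2>2s+d$, that is equivalent to $M=\Omega(n^{2/(2s+d)})$, in which case $\bar M=M$ for large $n$. The terms $N^{-2s/d}$ and $\gamma(NM)$ give the other two conditions, as in the preceding proof. ∎

For example, let $d=s=2$. The full rate $n^{-2/3}$ is attained with $n^u$ anchors and $n^{1-u}$ snapshots for every $u\in[1/3,2/3]$.

Condition (1) is typical of fields that vary randomly in time. Let $s>1$, and let the $f_t$ be iid in $\mathcal H$ with $\mathbb E(f_t(x)-f_t(x'))^2\ge2\kappa^2|x-x'|^2$ for all $x,x'$. Then (1) holds with probability at least $1-Ce^{-cM}$. To see this, round each $f_t$ to a fine finite $C^1$-net of $\mathcal H$ and apply Hoeffding's inequality to the frequencies of the net points.

Finally, the laws of $B_i$ at positions $x$ and $x'$ have Kullback–Leibler divergence $O(M|x-x'|^2)$. Positions at distance $cM^{-1/2}$ therefore cannot be reliably distinguished even when $F$ is known, as stated in the introduction.

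## V. Proofs

### A. Proof of Theorem III.1(i)

We begin with the properties of the anchor smoother.

**Lemma V.1.** *The weights always satisfy*
$$\sum_i|w_i(x)|\lesssim1,\qquad\sum_iw_i(x)^2\lesssim\frac1{Nh_0^d},\qquad\int_{\mathcal D}|w_i|\lesssim\frac1N.\tag{7}$$
*For $f\in\mathcal H$, $x\in\mathcal D$, and fixed $q\ge1$,*
$$\mathbb E\Big|\sum_iw_i(x)f(X_i)-f(x)\Big|^q\lesssim h_0^{sq}.\tag{8}$$

*Proof.* On a cube $I$, take a polynomial basis that is orthonormal for the uniform probability on $I$. It is bounded independently of $I$. The Gram matrix summed over the anchors in $I$ has expectation at least $\nu N|I|$ times the identity. Bernstein's inequality, applied to its entries and to the anchor count, shows that $I$ fails to be good with probability at most $Ce^{-cN|I|}$.

On a good terminal cube $I$, the least squares weights are $O(1/(N|I|))$ and vanish for anchors outside $I$. This gives (7).

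The weights reproduce polynomials of degree $\ell$, so the error in (8) is $O(u^s)$ when the terminal cube containing $x$ has side $u$. A side $u\ge2h_0$ requires a child that is not good, which has probability at most $Ce^{-c(u/h_0)^d}$. Summing over dyadic $u$ and adding the probability $Ce^{-cN}$ that $\mathcal D$ is not good gives (8). ∎

Suppose that $Y_i-f(X_i)$ are, given the locations, independent, centered, and sub-Gaussian with variance proxy $\sigma^2\le1$. With $h_0\asymp\max\{N^{-1/d},(\sigma^2/N)^{1/(2s+d)}\}$, the lemma yields
$$\Big(\mathbb E\Big|\sum_iw_i(x)Y_i-f(x)\Big|^q\Big)^{2/q}\lesssim N^{-2s/d}+\gamma(N/\sigma^2).\tag{9}$$
Taking $Y_i=B_{it}$ and $\sigma=1$ proves the bound $\gamma(N)$ in both parts of the theorem.

Now consider (3). Condition on the locations and let $\Theta=(f_t(X_i))$. Rounding the $X_i$ to $\mathcal G$ and taking piecewise Taylor polynomials gives a candidate matrix $\Theta'$ with $|\Theta'-\Theta|^2\lesssim nM\gamma(n)$.

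The candidates form a union of $e^{O(n\log n)}$ linear subspaces, each of dimension $O(Mn^{d/(2s+d)})$. Adjoin $\Theta'$ to each subspace, and let $\Xi$ be the largest norm of the projection of $B-\Theta$ onto any of them. The entries of $B-\Theta$ are independent, centered, and bounded. Hoeffding's inequality and a union bound over $1/2$-nets of the unit spheres give
$$\mathbb E\,\Xi^2\lesssim Mn^{d/(2s+d)}+n\log n.$$
Optimality of $\hat\Theta$ gives $|\hat\Theta-\Theta|^2\le|\Theta'-\Theta|^2+2\Xi|\hat\Theta-\Theta'|$. Hence $|\hat\Theta-\Theta|^2\lesssim|\Theta'-\Theta|^2+\Xi^2$, and
$$\frac1n\sum_{i=1}^n\mathbb E\|\hat\Theta_i-F(X_i)\|^2\lesssim\gamma(n)+\frac{\log n}M.$$

The pairs $(X_i,B_i)$ are iid and $\hat\Theta$ treats the sensors symmetrically, so all $n$ expectations are equal. By (7) and the Cauchy–Schwarz inequality,
$$\int_{\mathcal D}\Big\|\sum_{i\le N}w_i(x)\big(\hat\Theta_i-F(X_i)\big)\Big\|^2dx\lesssim\frac1N\sum_{i\le N}\|\hat\Theta_i-F(X_i)\|^2.$$
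Adding the bound $N^{-2s/d}$ from (8) completes the proof. ∎

### B. Proof of Theorem III.1(ii)

It suffices to prove $\mathbb E\|\hat F(x_0)-F(x_0)\|^2\lesssim h^{2s}$ uniformly in $x_0$. If $N>n/2$ or $k$ is bounded, the bound $\gamma(N)$ already suffices. We therefore assume that $N\le n/2$ and that $k$ exceeds a large constant, chosen last. Then $N$ and $M$ are large and $h$ is small. Below, $o(1)$ is uniform as $k\to\infty$.

Let $\lambda=1/(Mh^2)$ and take $A\ge3$. We need two consequences of (4):
$$\lambda\delta^2=o(1),\qquad e^{5\lambda}\lesssim nh^{2s+d}.\tag{10}$$
For the first, $\lambda\le k^2/M\le k$, so $N\ge k^{2s+d}/M\ge\lambda^{2s+d-1}$. Also $\delta^2\le N^{-1/(d+1)}$, and $2s+d-1>d+1$.

For the second, $nh^{2s+d}=Q\lambda^{-s-d/2}\ge1$, which settles the case $\lambda\le1$. If $\lambda>1$, then $Q\ge1$, and $\lambda\le A^{-2}\log(e+Q)$ gives $e^{5\lambda}\lambda^{s+d/2}\lesssim e^{6\lambda}\lesssim Q$.

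**Lemma V.2.** *Let $\zeta_1=\max_g|y_g-\Phi_g(x_0)|$. Then $\mathbb E\zeta_1^2\lesssim h^{2s}$. For suitable templates there is an event $\mathcal E$, determined by the anchors, with $\mathbb P(\mathcal E^c)\lesssim h^{2s}$, on which*
$$\|v-F(x_0)\|\lesssim\delta,\qquad\zeta_1\le h^{(1+s)/2},\qquad|\Phi_g(x)-\Phi_g(x')|\gtrsim|x-x'|\tag{11}$$
*for all $g,x,x'$.*

*Proof.* A given cell of side $\delta$ contains at least $cN\delta^d\gtrsim\delta^{-d-2}$ anchors of the first half, except with probability $e^{-c\delta^{-d-2}}$. Given such locations, each coordinate of the stochastic error vector $\epsilon$ of the cell average is sub-Gaussian with variance proxy $O(\delta^{d+2})$. Jensen's inequality gives $\mathbb E\exp(c\delta^{-d-2}\|\epsilon\|^2)\le2$. The bias is $O(\delta)$. By Markov's inequality and a union bound,
$$\sup_x\|V(x)-F(x)\|\le C_0\delta\tag{12}$$
except with probability $C\delta^{-d}e^{-c\delta^{-d}}\lesssim N^{-2s/d}\lesssim h^{2s}$.

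Since $s>1$, the set $\mathcal H$ is compact in $C^1$. Given $\eta>0$, there is therefore $\eta'>0$ such that the difference of two members of $\mathcal H$ at $\mathbf L^2$ distance at most $3\eta'$ has Lipschitz constant at most $\eta$. Let the templates be a finite $\eta'$-net of $\mathcal H$ in $\mathbf L^2$. Under (12), all but a fraction $(C_0\delta/\eta')^2$ of the snapshots satisfy $\|V_t-f_t\|_{\mathbf L^2}\le\eta'$. For these, $f_t-\pi_{j(t)}$ has Lipschitz constant at most $\eta$.

Write $\pi=(\pi_1,\dots,\pi_m)$ and $\partial f=f(x)-f(x')$. Then
$$\partial\pi\cdot\partial\Phi_g=\frac1M\sum_{t\in J_g}\partial\pi_{j(t)}\,\partial f_t\ge\Big[\frac{\kappa^2}{\ell+3}-C\Big(\eta+\frac{\delta^2}{\eta'^2}+\frac mM\Big)\Big]|x-x'|^2,$$
with $C$ independent of $\eta$. To obtain the inequality, replace $\partial f_t$ by $\partial\pi_{j(t)}$, use the even division of each type to pass to all $t$, replace $\partial\pi_{j(t)}$ by $\partial f_t$, and apply (1). Fix $\eta$ small. For large $k$ the bracket exceeds a positive constant. Since $|\partial\pi|\lesssim|x-x'|$, the last part of (11) follows.

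Now condition on the first half of the anchors. Each coordinate of $\Phi_g$ belongs to $\mathcal H$. Given $X_i$, each coordinate of $S_g(B_i)-\Phi_g(X_i)$ is sub-Gaussian with variance proxy $1/M$. By (9) and (4), $\mathbb E\zeta_1^q\lesssim h^{sq}$ for every fixed $q$. Markov's inequality with $q\ge4s/(s-1)$ completes the proof. ∎

Condition on the anchors and assume $\mathcal E$. By (11), the Jacobians $\Phi_g'(x_0)$ have bounded left inverses. For an unlocated sensor $(X,B)$, define
$$K_P(x)=p_X(x)\,\mathbb E[W_P(B)\mid X=x],\qquad\mu_j(P)=\int_{\mathcal D}K_P(x)(x-x_0)^{\otimes j}dx.$$
Write $r=|x-x_0|$ and fix an integer $q>s+d$.

**Lemma V.3.** *The constants $A_1$, $A$, and $A_2$ can be chosen so that:*

*(i) $|K_P(x)|\lesssim|P|\,h^{-d}(1+r/h)^{-q}$.*

*(ii) $\mathbb E\,W_P(B)^2\lesssim|P|^2\,nh^{2s}$.*

*(iii) Some $P^*$ with $|P^*|\le A_2$ satisfies $\mu_j(P^*)=\mathbf 1_{\{j=0\}}$ for $0\le j\le\ell$.*

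*Proof.* (i) Let $\omega(x)$ be the conditional probability, given $X=x$, that the indicator in (5) equals one. We have $\mathbb E[|S_{\ell+1}(B)-\Phi_{\ell+1}(x)|^2\mid X=x]\le1/M\le\rho^2$ and $\zeta_1\le\rho$. For a large fixed $A_1$, Chebyshev's inequality gives the first bound below. Hoeffding's inequality and (11) give the second:
$$\omega(x)\ge\tfrac12\quad(r\le\rho),\qquad\omega(x)\le Ce^{-c_1r^2/\rho^2}\quad(x\in\mathcal D).\tag{13}$$

The function $\Psi_\xi$ is affine in each bit, so by (2) its conditional mean is $\Psi_\xi(F(x))$. It uses different bits from the indicator. Consequently
$$K_P(x)=h^{-d}p_X(x)\,\omega(x)\int\chi_P(\xi)\,e^{\mathrm i\xi\cdot u(x)+R_x(\xi)}d\xi,\tag{14}$$
where $u(x)=(\Phi_{\ell+2}(x)-y_{\ell+2})/h$ and
$$R_x(\xi)=\sum_{t\in J_{\ell+2}}\big[\log(1+\mathrm i\xi_{j(t)}\tau_t)-\mathrm i\xi_{j(t)}\tau_t\big],\qquad\tau_t=\frac{f_t(x)-v_t}{Mh}.$$
Since $Mh\ge A$, we have $|\tau_t|\le1$. On $|\xi|\le1$, the function $R_x$ and its derivatives up to order $q$ are therefore bounded by
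$$C\sum_t\tau_t^2\le C\lambda\|F(x)-v\|^2\lesssim\lambda(\delta^2+r^2).\tag{15}$$

Integrating by parts $q$ times and using (10), we bound the integral in (14) by
$$C|P|\,(1+|u(x)|)^{-q}\,e^{C_1\lambda r^2}.$$
The constants $c_1,C_1$ do not depend on $A$, and $\lambda\rho^2\le\max(M^{-1},A^{-2})$. Fix $A$ so large that $C_1\lambda\rho^2\le c_1$ for large $k$. The exponential is then absorbed by (13). Finally, (11) gives $1+|u(x)|\gtrsim1+r/h$.

(ii) We have $|\Psi_\xi(B)|\le(1+4/(Mh)^2)^{M/2}\le e^{2\lambda}$. By (13), $\int p_X\omega\lesssim\rho^d=h^d\max(1,\lambda)^{d/2}$. Hence $\mathbb EW_P^2\lesssim|P|^2h^{-d}e^{5\lambda}$, and (10) applies.

(iii) Let $\Gamma=\Phi_{\ell+2}'(x_0)$, with bounded left inverse $\Gamma^+$. On polynomials of degree at most $\ell$ in $d$ variables, define the bilinear form
$$\mathcal B(\Pi,\Pi')=\int_{\mathcal D}K_{\Pi\circ\Gamma^+}(x)\,\Pi'\Big(\frac{x-x_0}h\Big)dx.$$
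Take $\Pi'=\Pi$ with $|\Pi|=1$, and substitute $x=x_0+hz$. By (i), the region $|z|>z_0$ contributes $O(z_0^{\ell+d-q})$.

For fixed $z_0\ge1$ and $|z|\le z_0$, (11) gives $u(x)=\Gamma z+o(1)$. Also (15) gives $R_x=O(\lambda\delta^2+z_0^2/M)=o(1)$. By (14), this region contributes
$$\int_{|z|\le z_0,\ x\in\mathcal D}p_X(x)\,\omega(x)\,\varphi(\Gamma z)\,\Pi(z)^2dz+o(1).$$
The integrand is nonnegative. On at least one orthant of a fixed small ball about $z=0$, we have $x\in\mathcal D$ and $p_X\omega\varphi\gtrsim1$. The integral is thus bounded below by a positive constant independent of $z_0$.

Choosing $z_0$ and then $k$ large gives $\mathcal B(\Pi,\Pi)\gtrsim|\Pi|^2$. Hence there is $\Pi$ with $|\Pi|\lesssim1$ such that $\mathcal B(\Pi,\Pi')=\Pi'(0)$ for all $\Pi'$. Take $P^*=\Pi\circ\Gamma^+$. ∎

We now finish the proof of the theorem. Let
$$\zeta_2=\max_{j\le\ell}\ \sup_{|P|\le A_2}\big|(\hat{\mathbb E}-\mathbb E)[W_PU_j]\big|.$$
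The $U_j$ are bounded, $P$ ranges over a space of fixed dimension, and there are at least $n/2$ unlocated sensors. Linearity in $P$ and Lemma V.3(ii) therefore give $\mathbb E\zeta_2^2\lesssim h^{2s}$. The same bound holds with any single bit $B_t$ in place of $U_j$.

The groups are disjoint, so (2) implies
$$\mathbb E[W_PU_j]=\int_{\mathcal D}K_P(x)\bigotimes_{g=1}^j\big(\Phi_g(x)-y_g\big)\,dx.$$
For $|P|\le A_2$, Lemma V.3(i) gives $\int|K_P|\lesssim1$ and $\int|K_P|r^s\lesssim h^s$. Replace $y_g$ by $\Phi_g(x_0)$ and expand the tensor product to order $\ell$ at $x_0$. For $1\le j\le\ell$, this yields
$$\mathbb E[W_PU_j]=\Big(\bigotimes_{g=1}^j\Phi_g'(x_0)\Big)\mu_j(P)+O\Big(\sum_{i=j+1}^{\ell}|\mu_i(P)|+h^s+\zeta_1\Big).\tag{16}$$
For $j=0$ we have $\mathbb E[W_PU_0]=\mu_0(P)$.

Put $\zeta=h^s+\zeta_1+\zeta_2$. By (16), the objective (6) is $O(\zeta^2)$ at $P^*$, and hence also at $\hat P$. The tensor product of Jacobians in (16) has a bounded left inverse. Descending from $j=\ell$ to $j=0$, we obtain
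$$|\mu_j(\hat P)-\mathbf 1_{\{j=0\}}|\lesssim\zeta.$$
Taylor expansion of $f_t$ now gives $\int K_{\hat P}f_t=f_t(x_0)+O(\zeta)$.

For $t\in J_0$ and every fixed $P$, we have $\mathbb E[W_PB_t]=\int K_Pf_t$. The uniform sampling bound above then shows that the conditional MSE of $\hat f_t(x_0)$ is $O(h^{2s}+\zeta_1^2)$ on $\mathcal E$. The same holds for the other groups. Off $\mathcal E$ the error is bounded because of the clipping. Averaging over $t$ and applying Lemma V.2 completes the proof. ∎

### C. Proof of Theorem III.2

Take $p_X$ uniform. It is enough to construct hard families for Gaussian samples. Indeed, by (2), the signs of Gaussian samples of $(f_t)$ have the law of the bits produced by the snapshots $\operatorname{erf}(f_t/\sqrt2)$, whatever the bounded noise. If the $f_t$ have small enough Hölder norms, both sequences belong to $\mathcal F$. The transformation changes distances and separation constants only by bounded factors, and taking signs cannot increase the Hellinger distance.

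Write $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use Assouad's lemma [16, Theorem 2.12] in the following form. Let $F_\theta$ be indexed by $\theta\in\{\pm1\}^{\mathcal I}$, and suppose that:

- $\int\|F_\theta-F_{\theta'}\|^2$ is at least $ch^{2s}$ times the fraction of coordinates in which $\theta$ and $\theta'$ differ;
- changing one coordinate of $\theta$ changes the law of the data by $H^2\le1$.

Then the minimax integrated MSE is $\gtrsim h^{2s}$.

The quantity $H^2$ is subadditive over sensors. Each sensor, located or not, contributes at most
$$\int_{\mathcal D}\min\{2,\ M\|F_\theta(x)-F_{\theta'}(x)\|^2\}\,dx.\tag{17}$$

In what follows, $h$ is a free parameter smaller than a suitable constant, and $\varepsilon=\eta h^s$ with $\eta$ a small constant. The implied constants in the Hellinger bounds do not depend on $\eta$.

**Lemma V.4.** *Suppose that two sequences differ only in snapshot $t$, where $f_t^+-f_t^-=2\varepsilon\psi$ and $|f_t^\pm|\le C\varepsilon\le1$. For an unlocated sensor, let $\langle\cdot\rangle$ denote expectation over $X$ given its other observations. Its contribution to $H^2$ is*
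$$\lesssim\varepsilon^2\,\mathbb E\langle\psi\rangle^2+\varepsilon^4\,\mathbb E\langle|\psi|\rangle^2.$$

*Proof.* The joint law of $X$ and the other observations is the same under both sequences. Let $Y$ be an independent standard Gaussian variable, and put $z_\pm=\exp(Yf_t^\pm(X)-f_t^\pm(X)^2/2)$. Then $z_\pm\ge e^{-|Y|-1}$, so the contribution is
$$\mathbb E\big(\sqrt{\langle z_+\rangle}-\sqrt{\langle z_-\rangle}\big)^2\le\mathbb E\,e^{|Y|+1}\langle z_+-z_-\rangle^2.$$
The mean value theorem gives $z_+-z_-=2\varepsilon\psi(X)\big(Y+O(\varepsilon e^{2|Y|})\big)$. Substitution proves the claim. ∎

**Part (i).** Let $\bar M=\max\{M,n^\beta\}$. It suffices to prove the three lower bounds $N^{-2s/d}$, $\gamma(n)$, and $\min\{\gamma(N),\log n/\bar M\}$.

*Reflections.* Place $\asymp h^{-d}$ disjoint cubes of side $h$ in $\mathcal D$. On cube $j$, put a rescaled smooth bump $\psi_j$ that is odd about the center of the cube. Let every snapshot equal $\varepsilon\sum_j\theta_j\psi_j$. Changing $\theta_j$ amounts to reflecting one cube, which leaves the law of an unlocated sensor unchanged. By (17), $H^2\lesssim Nh^d$. Taking $h=cN^{-1/d}$ gives the first bound.

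*Independent bumps.* Now take rescaled smooth bumps $0\le\psi_j\le1$ on $\asymp h^{-d}$ disjoint cubes of side $h$ within one half of $\mathcal D$. Let $f_t=\varepsilon\sum_j\theta_{tj}\psi_j$. By (17), a change of $\theta_{tj}$ contributes $O(\varepsilon^2h^d)$ per sensor. Taking $h=cn^{-1/(2s+d)}$ gives the second bound.

An unlocated sensor can contribute much less. Let $\Lambda(x)$ be the likelihood ratio of its observations other than $t$, given $X=x$, with respect to pure noise. Write $\mathbb E_0$ for expectation under pure noise. Since $\Lambda=1$ on half of $\mathcal D$,
$$\mathbb E\langle\psi_j\rangle^2=\mathbb E_0\frac{(\int\psi_j\Lambda)^2}{\int\Lambda}\le2\iint\psi_j(x)\psi_j(x')\,e^{\sum_{t'\ne t}f_{t'}(x)f_{t'}(x')}dx\,dx'\lesssim h^{2d}e^{M\varepsilon^2}.$$
By Lemma V.4,
$$H^2\lesssim\eta^2\big(Nh^{2s+d}+nh^{2s+2d}e^{Mh^{2s}}\big).$$
Write $\beta(s+d)/s=1+2\beta_0$ with $\beta_0>0$, and take $h^{2s}=c\min\{\gamma(N),\beta_0\log n/\bar M\}$. The first term in parentheses is at most one. The second is $O(n^{-\beta_0}(\log n)^{(s+d)/s})=O(1)$. A small $\eta$ gives the third bound.

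**Part (ii).** Let $\bar M=\max\{M,n^{2/(4s+d-2)}\}$ and $\bar Q=n\bar M^{-s-d/2}$. Note that $\log(e+\bar Q)\lesssim\bar M$. It suffices to prove the three lower bounds
$$N^{-2s/d}+\gamma(NM),\qquad\gamma(n),\qquad\min\big\{\gamma(N),\,[\bar M\log(e+\bar Q)]^{-s}\big\}.$$
Fix a small $\alpha=\alpha(d,s,a,L)\le1$. Both families below satisfy (1) with a constant of order $\alpha$, which determines $\kappa_0$.

*Twists.* Take $\asymp h^{-d}$ disjoint balls in $\mathcal D$ with radius $h$ and centers $x_j$. Let $\psi$ be a smooth radial bump supported inside the unit ball. On ball $j$, let $\tau_\theta$ rotate the first two coordinates of $x-x_j$ through the angle
$$\theta_j\,\eta\,h^{s-1}\,\psi\big((x-x_j)/h\big).$$
Elsewhere let $\tau_\theta$ be the identity. The map rotates each sphere about $x_j$ rigidly, so it preserves Lebesgue measure.

The derivatives of order $i$ of $\tau_\theta-\mathrm{id}$ are $O(\eta h^{s-i})$. Hence its Hölder norm is $O(\eta)$, and $|\tau_\theta(x)-\tau_\theta(x')|\ge|x-x'|/2$. Let the snapshots cycle through the $d$ coordinates of $\alpha\tau_\theta$.

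The law of an unlocated sensor does not depend on $\theta$. Changing $\theta_j$ changes $F_\theta$ only on ball $j$, by $O(h^s)$ everywhere and by $\gtrsim h^s$ on a fixed fraction of the ball. By (17), $H^2\lesssim Nh^d\min\{1,Mh^{2s}\}$. Taking $h=c\max\{N^{-1/d},(NM)^{-1/(2s+d)}\}$ gives the first bound.

*Wave packets.* Let $M_1=\lfloor M/(2d)\rfloor$. For each $i\le d$, let $M_1$ snapshots equal $\alpha$ times the $i$th coordinate of $x$. These ensure separation.

Let $\psi$ now be the $d$-fold tensor product of the Meyer wavelet [17]. It is a real Schwartz function, its integer translates are orthonormal, and its Fourier transform vanishes on $|\xi|\le1$. Put $\psi_j(x)=\psi(x/h-j)$ for $j\in\mathbb Z^d$ with $hj\in[1/4,3/4]^d$. The remaining snapshots, at least $M/2$ in number, are
$$f_t=\varepsilon\sum_j\theta_{tj}\psi_j.$$
They are $O(\varepsilon)$ uniformly and have Hölder norm $O(\eta)$.

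For every fixed $q$, the integral of $\psi_j^2$ outside the ball of radius $1/8$ about $hj$ is $O(h^{d+q})$. Hence $\int_{\mathcal D}(\sum_jc_j\psi_j)^2\ge\frac12h^d\sum_jc_j^2$ for small $h$, which gives the distance condition in Assouad's lemma. By (17), each sensor contributes $O(\varepsilon^2h^d)$ to $H^2$. Taking $h=cn^{-1/(2s+d)}$ gives the second bound.

For the third bound, let $h\le\bar M^{-1/2}$, so that $M\varepsilon^2\le1$. The linear snapshots are equivalent to observing $X$ in Gaussian noise of variance $1/(\alpha^2M_1)\ge1/\bar M$ per coordinate. We may replace them by the more informative observation $\tilde X=X+\bar M^{-1/2}G$, with $G$ standard Gaussian.

Let $[\cdot]$ denote expectation over $X$ given $\tilde X$. Let $\Lambda$ be the likelihood ratio, given $X$ and with respect to pure noise, of the wave packet observations other than $t$. Put $\bar\Lambda=[\Lambda]$. Under $\mathbb E_0$, those observations are pure noise independent of $(X,\tilde X)$. Then
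$$\mathbb E\langle\psi_j\rangle^2=\mathbb E_0\frac{[\psi_j\Lambda]^2}{\bar\Lambda},\qquad[\psi_j\Lambda]=[\psi_j]\bar\Lambda+[\psi_j(\Lambda-\bar\Lambda)].$$
The Cauchy–Schwarz inequality gives
$$[\psi_j(\Lambda-\bar\Lambda)]^2\le4\bar\Lambda\,\Big[\psi_j^2\big(\sqrt\Lambda-\sqrt{\bar\Lambda}\big)^2\Big].$$
For fixed $X$ and $\tilde X$, both $\mathbb E_0(\Lambda-1)^2$ and $\mathbb E_0(\bar\Lambda-1)^2$ are at most $e^{CM\varepsilon^2}-1\lesssim M\varepsilon^2$. Since $|\sqrt u-1|\le|u-1|$, it follows that
$$\mathbb E\langle\psi_j\rangle^2\lesssim\mathbb E\big([\psi_j]^2\big)+M\varepsilon^2h^d.\tag{18}$$

Let $\phi$ be the density of $\bar M^{-1/2}G$. On $\mathcal D$, the density $\mathbf 1_{\mathcal D}*\phi$ of $\tilde X$ is bounded below. By Plancherel's theorem and the spectral gap of $\psi$, the event $\tilde X\in\mathcal D$ contributes to $\mathbb E([\psi_j]^2)$ at most
$$C\int_{\mathbb R^d}\big((\psi_j\mathbf 1_{\mathcal D})*\phi\big)^2\lesssim h^d\big(e^{-1/(\bar Mh^2)}+h^q\big).$$
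By Jensen's inequality, the complementary event contributes at most
$$\mathbb E\big(\psi_j(X)^2\mathbf 1\{\tilde X\notin\mathcal D\}\big)\lesssim h^d\big(h^q+e^{-c\bar M}\big).$$

Since $\bar M$ is at least a fixed power of $n$, we have $n(h^q+e^{-c\bar M})\lesssim1$ for a large fixed $q$. Combining (17) for the anchors with Lemma V.4 and (18) for the other sensors gives
$$H^2\lesssim\eta^2\Big(Nh^{2s+d}+nh^{2s+d}e^{-1/(\bar Mh^2)}+n\bar Mh^{4s+d}\Big).$$
Take $h=c\min\{N^{-1/(2s+d)},[\bar M\log(e+\bar Q)]^{-1/2}\}$. The three terms in parentheses are at most $1$, $\bar Q/(e+\bar Q)$, and $n\bar M^{-(4s+d-2)/2}\le1$, respectively. A small $\eta$ gives the third bound and completes the proof. ∎

## VI. Concluding Remarks

The robustness found in [1] extends from sensing precision and noise statistics to the sensor locations. For Hölder fields observed over enough snapshots, order $n^{d/(2s+d)}$ anchors allow $n$ binary sensors to attain the rate of $n$ located, infinite-precision sensors. Corollaries IV.1 and IV.2 give the necessary and sufficient orders of the numbers of anchors and snapshots.

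Several questions remain open. (i) The order of the minimax MSE is not determined here for all $M$ below the powers of $n$ in those corollaries, although the conditions for the full rate need no such restriction. (ii) The lower bound for separated snapshots is proved only for $d\ge2$. (iii) The estimator (3) uses an exhaustive search, and we do not know whether an efficient estimator attains its bound. (iv) The thresholds are redrawn in every snapshot, and the results do not cover unknown thresholds that stay fixed over time.
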